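# Fixed-Rank Approximations in Tucker Format with Matrix Shifts: Randomized Algorithms that Attain the HOSVD Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random sketching is the usual way to accelerate the truncated high-order singular value decomposition (T-HOSVD) and its sequential version (ST-HOSVD). When the sketch width is proportional to the target rank, the known guarantees exceed the deterministic error bound by a factor. This paper removes that factor. We replace the scalar shift in the algorithms of Che, Wei, Wu and Yan by a matrix shift computed from the other modes, and we take one shifted power step. For every tensor of order at least three, the expected squared error is at most the sum of the tail energies of the unfoldings. The best of $q$ trials meets this bound with probability at least $1-2^{-q}$. No singular value gap is needed. One sequential trial with ranks at most $r$ uses three passes and $O(r)$ matrix-vector products with the unfoldings of the input. The constant one and the order $r$ are both optimal.

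## 1. Introduction

Tucker decomposition compresses a tensor $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ into a small core and one factor matrix per mode. For prescribed ranks $(r_1,\dots,r_d)$, the standard direct methods are T-HOSVD [5] and ST-HOSVD [20]. In the Frobenius norm, both satisfy the *HOSVD bound*
$$
\|\mathcal A-\widehat{\mathcal A}\|^2\le\tau:=\sum_{k=1}^d\Delta_{r_k}(A_{(k)})^2, \tag{1.1}
$$
where $A_{(k)}$ is the mode-$k$ unfolding and $\Delta_\rho(B)^2=\sum_{i>\rho}\sigma_i(B)^2$. For fixed $d$ and $n_1=\dots=n_d=n$, they cost $O(n^{d+1})$ operations.

Randomized range finders [14] reduce the cost to $O(rn^d)$, where $r=\max_kr_k$, but they weaken the guarantee. With oversampling $s$, Minster, Saibaba and Kilmer [17] obtained an expected error bound in which the $k$-th term of (1.1) is multiplied by $1+r_k/(s-1)$. The underlying matrix estimate is essentially sharp [8]. Block Krylov methods [1, 18] reach a factor $1+\epsilon$ with $\widetilde O(r\epsilon^{-1/3})$ products per unfolding, and a single matrix requires $\Omega(\min\{n,r\epsilon^{-1/3}\})$ products [21]. Sparse embeddings [4] also give $1+\epsilon$, at a cost that grows with $1/\epsilon$. Recently, Chen and Yang [3] recovered (1.1) itself by randomized preconditioning. Their sketch has size proportional to $n$, and their cost remains $O(n^{d+1})$.

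The work closest to ours is that of Che, Wei, Wu and Yan [2]. Building on Feng et al. [10], they iterate with $A_{(k)}A_{(k)}^\top-\alpha I$ for adaptively chosen scalars $\alpha$. Their main theorem [2, Theorem 4.1] states that, with high probability,
$$
\|\mathcal A-\widehat{\mathcal A}\|\le\sum_{k=1}^d(f_k+g_k)\,\Delta_{r_k}(A_{(k)}). \tag{1.2}
$$
Here $f_k\ge2$. For sketch width $l_k$, the term $g_k$ is proportional to
$$
\Big(l_k\prod_{j\ne k}n_j\Big)^{1/2}\prod_t\frac{\sigma_{r_k+1}(A_{(k)})^2-\alpha_t^{(k)}}{\sigma_{r_k}(A_{(k)})^2-\alpha_t^{(k)}},
$$
which decays only if there is a gap. Their bound for ST-HOSVD [2, Theorem 4.3] has the same dimension factor and no decay.

**Our work.** We obtain (1.1) at the cost $O(rn^d)$ of the randomized methods. Thus $f_k+g_k$ becomes $1$, and the sum in (1.2) becomes the square root of a sum of squares. We know of no earlier algorithm with this guarantee and this cost.

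The cited analyses bound the error by adding the errors of the separate modes. This counts more than once any part of the tensor that is discarded in two modes. We construct a matrix shift for which the loss due to sketching is a fraction of this overlap, so the overlap absorbs the loss. Changing the shift is necessary: Section 5 shows that scalar shifts, and even block Krylov iteration, need at least $\min\{n,r^{d-1}\}$ products to reach (1.1).

### 1.1. Organization

Section 2 fixes notation and states the problem. Section 3 gives the algorithms and their cost. Section 4 states and proves the error bounds. Section 5 proves optimality through explicit examples, and Section 6 concludes.

## 2. Preliminary

Calligraphic letters denote tensors, and $\|\cdot\|$ is the Frobenius norm. The mode product $\mathcal A\times_kM$ has mode-$k$ unfolding $MA_{(k)}$. We write $M^*$ for the conjugate transpose and $\preceq$ for the positive semidefinite order. The matrix $\Pi[M]$ is the orthogonal projection onto the range of $M$, and $\operatorname{orth}(M)$ is an orthonormal basis of that range. All random draws are independent, and arithmetic is exact.

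We use the Eckart–Young theorem and the following form of Ky Fan's principle. If $\rho$ is an integer and $W$ is Hermitian, then
$$
0\preceq W\preceq I,\quad \operatorname{tr}(I-W)\le\rho\quad\Longrightarrow\quad \Delta_\rho(B)^2\le\operatorname{tr}(WBB^*). \tag{2.1}
$$
Indeed, in an eigenbasis of $BB^*$, the diagonal entries of $I-W$ lie in $[0,1]$ and sum to at most $\rho$.

### 2.1. Overview of Tucker approximation

Throughout, $d\ge3$, $N=n_1\cdots n_d$, $1\le r_k\le\min\{n_k,N/n_k\}$ and $r=\max_kr_k$. Matrices $U_k\in\mathbb R^{n_k\times r_k}$ with orthonormal columns determine
$$
\mathcal G=\mathcal A\times_1U_1^\top\cdots\times_dU_d^\top,\qquad \widehat{\mathcal A}=\mathcal G\times_1U_1\cdots\times_dU_d .
$$
Let $\mathcal B_k=\mathcal A\times_1U_1^\top\cdots\times_{k-1}U_{k-1}^\top$, and let $B_k$ be its mode-$k$ unfolding. Pythagoras' theorem and telescoping give the identity (cf. [20])
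$$
\|\mathcal A-\widehat{\mathcal A}\|^2=\|\mathcal A\|^2-\|\mathcal G\|^2=\sum_{k=1}^d\|(I-U_kU_k^\top)B_k\|^2. \tag{2.2}
$$

### 2.2. The problem and the overlap of two modes

**Problem 1.** Compute $\{\mathcal G,U_1,\dots,U_d\}$ satisfying (1.1), using $O(r)$ products of each unfolding or its transpose with vectors.

For $j\ne k$, define the *overlap*
$$
\eta_{jk}(\mathcal A)=\min_{P,P'}\|\mathcal A\times_j(I-P)\times_k(I-P')\|^2, \tag{2.3}
$$
where $P$ and $P'$ are orthogonal projections of ranks $r_j$ and $r_k$. It is at most $\Delta_{r_k}(A_{(k)})^2$, and it can vanish when that tail is large. The algorithms do not compute it.

## 3. The proposed algorithms

### 3.1. Matrix-shifted versions of randomized T-HOSVD and ST-HOSVD

There are three integer parameters: the number $p\in\{1,\dots,d-1\}$ of modes used in each shift, the oversampling $s\ge1$, and the number $q\ge1$ of trials. Put
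$$
m=5r+2,\qquad l=3pr+s+2 .
$$

**Algorithm 1** (one factor matrix).

*Input:* a tensor $\mathcal B$, a mode $k$, and a set $J$ of at most $p$ other modes.

1. For each $j\in J$, let $S_1,\dots,S_h\in\mathbb R^{n_j\times n_k}$ be the slices of $\mathcal B$ obtained by fixing all indices other than the $j$-th and the $k$-th. Draw standard Gaussian $\xi,\zeta\in\mathbb R^h$ and $\Psi\in\mathbb R^{2n_k\times m}$. Set
$$
H=\Big[\sum_c\xi_cS_c,\ \sum_c\zeta_cS_c\Big],\qquad V_j=\operatorname{orth}(H\Psi).
$$
2. Multiply $\mathcal B$ by $V_j^\top$ in every mode $j\in J$. Let $K$ be the mode-$k$ unfolding of the result.
3. Draw a standard Gaussian $\Omega\in\mathbb R^{n_k\times l}$ and take the shifted power step
$$
Y=B_{(k)}(B_{(k)}^\top\Omega)-K(K^\top\Omega).
$$
4. Set $L=Y\big((\Omega^\top Y)^\dagger\big)^{1/2}$.
5. Return the matrix $U$ of the $r_k$ leading left singular vectors of $[K,L]$.

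The shift is $KK^\top$. Step 4 forms a Nyström approximation $LL^\top$ of the shifted Gram matrix, and Step 5 adds the shift back. If $J$ contains all other modes, then $K$ has the form used in high-order orthogonal iteration [6]. If $J$ is empty, then $Y=0$ and the algorithm is an exact truncated SVD.

**Algorithm 2** (matrix-shifted T-HOSVD).

1. For each $k$, obtain $U_k$ from Algorithm 1 with input $(\mathcal A,k,J_k)$, where $J_k=\{k+1,\dots,k+p\}$ and indices are taken modulo $d$. Form $\mathcal G$.
2. Run Step 1 independently $q$ times, and return the trial with the largest $\|\mathcal G\|$.

**Algorithm 3** (matrix-shifted ST-HOSVD).

1. Set $\mathcal G=\mathcal A$. For $k=1,\dots,d$, obtain $U_k$ from Algorithm 1 with input $(\mathcal G,k,J_k')$, where $J_k'=\{k+1,\dots,\min\{k+p,d\}\}$, and replace $\mathcal G$ by $\mathcal G\times_kU_k^\top$.
2. Run Step 1 independently $q$ times, and return the trial with the largest $\|\mathcal G\|$.

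### 3.2. Computational complexity

We charge $O(ab\min\{a,b\})$ operations for the SVD of an $a\times b$ matrix. Fix $p$ and let $s=O(r)$. Note that $rn_j\le N$ for every $j$, and that $r^2\le N$. One call of Algorithm 1 on $\mathcal A$ then has the following costs.

(a) Step 1 costs $O(N+mn_jn_k+m^2n_j)=O(rN)$ for each $j$.

(b) Steps 2–4 cost $O(mN+lN+l^2n_k+l^3)=O(rN)$.

(c) Step 5 costs $O(rN+n_kw\min\{n_k,w\})$, where $K$ has $w\le (N/n_k)\prod_{j\in J}\min\{1,m/n_j\}$ columns.

For $n_1=\dots=n_d=n$, take $p=1$, so that $w\le mn^{d-2}$. A trial of Algorithm 2 costs $O(drn^d)$. In Algorithm 3, call $k<d$ costs $O(r^kn^{d-k+1})$ and the last call costs $O(r^{d-1}n^2)$. A trial therefore costs $O(rn^d)$, with an absolute constant when $r\le n/2$.

For arbitrary dimensions and fixed $d$, one may take $p=d-1$. Then $w\le m^{d-1}$, and a trial costs $O(rN+r^{2d-2}\sum_kn_k)$.

Both algorithms need three passes over $\mathcal A$. The first forms the matrices $H$ and $A_{(k)}^\top\Omega$, the second forms $K$ and $Y$, and the third applies the factors.

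Each column of $H\Psi$ is the product of the mode-$j$ unfolding with one vector. Hence, for $p=1$, a trial of Algorithm 3 accesses $\mathcal A$ through at most
$$
2m+2l+r=17r+2s+8 \tag{3.1}
$$
products of an unfolding or its transpose with a vector.

## 4. Theoretical analysis

We begin with the bounds for the two algorithms. The quantity $\tau$ is the HOSVD bound in (1.1).

**Theorem 4.1** (proved in Section 4.2). *Let $\widehat{\mathcal A}$ be obtained by applying Algorithm 2 to any tensor $\mathcal A$, with $s\ge3(p+1)r$. Put*
$$
\theta=\frac{3(p+1)r}{s},\qquad \Gamma=\frac1{p+1}\sum_{k=1}^d\sum_{j\in J_k}\eta_{jk}(\mathcal A).
$$
*Then*
$$
\mathbb E\|\mathcal A-\widehat{\mathcal A}\|^2\le\tau-(1-\theta)\Gamma\le\tau,
\qquad
\mathbb P\big\{\|\mathcal A-\widehat{\mathcal A}\|^2\le\tau\big\}\ge1-\theta^q. \tag{4.1}
$$

**Theorem 4.2** (proved in Section 4.3). *Let $\widehat{\mathcal A}$ be obtained by applying Algorithm 3 to any tensor $\mathcal A$, with $s\ge3pr$. Then (4.1) holds with*
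$$
\theta=\frac{3pr}{s},\qquad \Gamma=\frac1p\sum_{k=1}^d\sum_{j\in J_k'}\eta_{jk}(\mathcal A).
$$

**Remark 4.3.** Let $p=1$. The choices $s=12r$ in Algorithm 2 and $s=6r$ in Algorithm 3 give (1.1) with probability at least $1-2^{-q}$. By (3.1), Algorithm 3 then uses at most $29r+8$ products per trial. For comparison, the right-hand side of (1.2) is at least $2\sqrt\tau$ for any number of power steps.

**Remark 4.4.** Each term of $\tau$ is at most the squared error of the best approximation with ranks $(r_1,\dots,r_d)$. Both algorithms therefore have the quasi-optimality factor $\sqrt d$ of the deterministic methods, for which that factor is tight [9].

### 4.1. Basic lemmas

The first lemma bounds the mean residual projection of a Gaussian sketch by a resolvent. Resolvent approximations of this mean appear in Dereziński et al. [7], and related range finder bounds appear in [14, 19]. We prove the form that we need.

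**Lemma 4.5.** *Let $H$ be a real matrix, let $\rho\ge0$ be an integer, and let $\Psi$ be standard Gaussian with $b\ge\rho+3$ columns. If $\mu>0$ and $\mu\ge\Delta_\rho(H)^2/(b-\rho-2)$, then*
$$
\mathbb E\big(I-\Pi[H\Psi]\big)\preceq\mu(\mu I+HH^\top)^{-1}.
$$

*Proof.* By orthogonal invariance, we may assume that $HH^\top=\operatorname{diag}(x_1,x_2,\dots)$ with $x_1\ge x_2\ge\cdots$, and that the rows of $H\Psi$ are $\sqrt{x_i}\,g_i^\top$ with independent standard Gaussian $g_i\in\mathbb R^b$. Changing the sign of $g_i$ preserves the distribution and negates the off-diagonal entries in row $i$ of $\Pi[H\Psi]$. The expectation is therefore diagonal.

Fix $i$. Let $u$ be the component of $g_i$ orthogonal to all $g_a$ with $a\le\rho$ and $a\ne i$, and put $v=u/\|u\|^2$. Then $g_i^\top v=1$. Since $\|u\|^2$ is chi-squared with at least $b-\rho$ degrees of freedom, $\mathbb E\|v\|^2\le1/(b-\rho-2)$. Moreover, $v$ is independent of all $g_a$ with $a>\rho$ and $a\ne i$. For every real $\beta$,
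$$
\mathbb E\,e_i^\top(I-\Pi[H\Psi])e_i\le\mathbb E\|e_i-\beta H\Psi v\|^2\le(1-\beta\sqrt{x_i})^2+\beta^2\mu .
$$
For $\beta=\sqrt{x_i}/(x_i+\mu)$, the right-hand side equals $\mu/(x_i+\mu)$. ∎

The second lemma concerns a complex Gaussian combination of slices. For a constant parameter $\Lambda$, it is an integration-by-parts identity of the kind used by Haagerup and Thorbjørnsen [13]. Hoffmann, Mai and Speicher [15] use the corresponding free-probability equation to compute the noncommutative rank of a matrix space. Here $\Lambda$ must be allowed to depend on the coefficients.

**Lemma 4.6.** *Let $S_1,\dots,S_h$ be real matrices of equal size. Let $z_1,\dots,z_h$ be independent complex random variables with density $\pi^{-1}e^{-|z|^2}$. For $\lambda>0$, put*
$$
Z=\sum_cz_cS_c,\qquad W_\lambda=\lambda(\lambda I+ZZ^*)^{-1},\qquad \widetilde W_\lambda=\lambda(\lambda I+Z^*Z)^{-1}.
$$
*If $\Lambda=a_0+\sum_ca_c|z_c|^2$ with $a_0>0$ and $a_1,\dots,a_h\ge0$, then*
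$$
\mathbb E\sum_c\operatorname{tr}\big(S_c^\top W_\Lambda S_c\widetilde W_\Lambda\big)\le\mathbb E\big[\Lambda\operatorname{tr}(I-\widetilde W_\Lambda)\big].
$$

*Proof.* Fix $c$ and condition on all coefficients except $z=z_c$. Define
$$
F_\lambda(z)=\operatorname{tr}(S_c^\top W_\lambda Z),\qquad y_\lambda(z)=\operatorname{tr}(S_c^\top W_\lambda S_c\widetilde W_\lambda).
$$
We have $|F_\lambda|\le\|S_c\|\,\|Z\|$ and $0\le y_\lambda\le\|S_c\|^2$, so all expectations below exist. The positive definite matrices $W_\lambda$ and $\widetilde W_\lambda$ are nondecreasing in $\lambda$. Hence so is $y_\lambda(z)$.

Let $\partial=\frac12(\partial_{\operatorname{Re}z}-\mathrm i\,\partial_{\operatorname{Im}z})$, so that $\partial Z=S_c$ and $\partial Z^*=0$. For fixed $\lambda$,
$$
\partial(W_\lambda Z)=W_\lambda S_c\big(I-Z^*(\lambda I+ZZ^*)^{-1}Z\big)=W_\lambda S_c\widetilde W_\lambda .
$$
Thus $\partial F_\lambda=y_\lambda$. Write $\langle\cdot\rangle_t$ for the mean over the circle $|z|^2=t$. Green's formula gives
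$$
\langle\bar zF_\lambda\rangle_t=\frac1\pi\int_{|z|^2\le t}\partial F_\lambda\,\mathrm d^2z=\int_0^t\langle y_\lambda\rangle_u\,\mathrm du. \tag{4.2}
$$

On that circle, $\Lambda$ has a constant value $\lambda(t)$, and $\lambda(t)$ is nondecreasing in $t$. Taking $\lambda=\lambda(t)$ in (4.2) and using monotonicity, we get
$$
\langle\bar zF_{\lambda(t)}\rangle_t\ge\int_0^t\langle y_{\lambda(u)}\rangle_u\,\mathrm du .
$$
The variable $|z|^2$ is exponential with mean one, and the phase of $z$ is uniform and independent of it. Integrating against $e^{-t}\,\mathrm dt$ and exchanging the integrals gives
$$
\mathbb E[\bar zF_\Lambda]\ge\int_0^\infty e^{-u}\langle y_{\lambda(u)}\rangle_u\,\mathrm du=\mathbb E\,y_\Lambda .
$$
Remove the conditioning and sum over $c$. The claim follows from
$$
\sum_c\bar z_c\operatorname{tr}(S_c^\top W_\Lambda Z)=\operatorname{tr}(Z^*W_\Lambda Z)=\Lambda\operatorname{tr}(I-\widetilde W_\Lambda).\qquad∎
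$$

### 4.2. Proof of Theorem 4.1

We first show that removing the range of $V_j$ in mode $j$ leaves a tensor of nearly low rank in mode $k$, with an error controlled by the overlap alone. The exact case goes back to Flanders [11]: every member of a matrix space maps the kernel of a member of maximal rank into the range of that member.

**Lemma 4.7.** *Let $V_j$ be computed in Step 1 of Algorithm 1, and let $R_j$ be the mode-$k$ unfolding of $\mathcal B\times_j(I-V_jV_j^\top)$. Then*
$$
\mathbb E\,\Delta_{3r}(R_j)^2\le3\,\eta_{jk}(\mathcal B).
$$

*Proof.* In terms of the slices,
$$
R_jR_j^\top=\sum_cS_c^\top(I-V_jV_j^\top)S_c. \tag{4.3}
$$
Let $P,P'$ attain the minimum in (2.3) for $\mathcal B$. Put $E_c=(I-P)S_c(I-P')$, so that $\sum_c\|E_c\|^2=\eta_{jk}(\mathcal B)$. A real orthogonal change of basis in the index $c$ preserves the sum (4.3) and the distribution of $H$. By diagonalizing the Gram matrix of the $E_c$, we may assume that they are mutually orthogonal.

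Scaling $H$ does not change $V_jV_j^\top$, so we give the entries of $\xi$ and $\zeta$ variance $1/2$. Then $z_c=\xi_c+\mathrm i\zeta_c$ is distributed as in Lemma 4.6, whose notation we adopt. Fix $\epsilon>0$ and put
$$
\nu=\sum_c|z_c|^2\|E_c\|^2,\qquad \Lambda=\frac{\nu+\epsilon}{r}.
$$
Note that $\mathbb E\nu=\eta_{jk}(\mathcal B)$.

The matrices
$$
PZ+(I-P)ZP',\qquad PH+(I-P)H\operatorname{diag}(P',P')
$$
have ranks at most $2r$ and $3r$. They differ from $Z$ and $H$ by $\sum_cz_cE_c$ and $[\sum_c\xi_cE_c,\sum_c\zeta_cE_c]$, respectively. Both differences have squared norm $\nu$, so
$$
\Delta_{2r}(Z)^2\le\nu,\qquad\Delta_{3r}(H)^2\le\nu. \tag{4.4}
$$
The first inequality gives
$$
\operatorname{tr}(I-\widetilde W_\Lambda)=\sum_i\frac{\sigma_i(Z)^2}{\Lambda+\sigma_i(Z)^2}\le2r+\frac{\nu}{\Lambda}\le3r. \tag{4.5}
$$

Condition on $\xi$ and $\zeta$. Since $m-3r-2=2r$, the second inequality in (4.4) lets us apply Lemma 4.5 with $\rho=3r$ and $\mu=\Lambda/2$. Also, $2HH^\top=ZZ^*+\bar ZZ^\top\succeq ZZ^*$. Therefore
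$$
\mathbb E_\Psi(I-V_jV_j^\top)\preceq\Lambda(\Lambda I+2HH^\top)^{-1}\preceq W_\Lambda. \tag{4.6}
$$

By (2.1) and (4.5), $\Delta_{3r}(R_j)^2\le\operatorname{tr}(\widetilde W_\Lambda R_jR_j^\top)$, and $\widetilde W_\Lambda$ does not depend on $\Psi$. Using (4.3) and (4.6), then Lemma 4.6, and finally (4.5), we obtain
$$
\mathbb E\,\Delta_{3r}(R_j)^2\le\mathbb E\sum_c\operatorname{tr}\big(S_c^\top W_\Lambda S_c\widetilde W_\Lambda\big)\le3r\,\mathbb E\Lambda=3\big(\eta_{jk}(\mathcal B)+\epsilon\big).
$$
Letting $\epsilon\to0$ finishes the proof. ∎

Next we bound the excess error of one factor. The usual bound for a randomized SVD is of order $(r/s)\Delta_{r_k}(B_{(k)})^2$. The shift replaces this tail by overlaps.

**Theorem 4.8.** *Let $U$ be the output of Algorithm 1, let $B=B_{(k)}$, and put*
$$
X=\|(I-UU^\top)B\|^2-\Delta_{r_k}(B)^2 .
$$
*Then $X\ge0$ and*
$$
\mathbb EX\le\frac{3r}{s}\sum_{j\in J}\eta_{jk}(\mathcal B).
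$$

*Proof.* The Eckart–Young theorem gives $X\ge0$.

The columns of $B$ are indexed by the modes other than $k$. On this index space, let $\Pi_j$ act as $V_jV_j^\top$ in mode $j$ and as the identity in the remaining modes. Put $\Pi_J=\prod_{j\in J}\Pi_j$ and $R=B(I-\Pi_J)$. Then
$$
R_j=B(I-\Pi_j),\qquad KK^\top=B\Pi_JB^\top,\qquad BB^\top-KK^\top=RR^\top .
$$
The $\Pi_j$ are commuting orthogonal projections, so $I-\Pi_J\preceq\sum_{j\in J}(I-\Pi_j)$. Hence $RR^\top\preceq\sum_{j\in J}R_jR_j^\top$.

Let $Q$ be the orthogonal projection onto the span of the $\min\{3r,n_k\}$ leading left singular vectors of all the $R_j$. Its rank is at most $3pr$, so
$$
\Delta_{3pr}(R)^2\le\|(I-Q)R\|^2\le\sum_{j\in J}\|(I-Q)R_j\|^2\le\sum_{j\in J}\Delta_{3r}(R_j)^2. \tag{4.7}
$$

Now condition on the $V_j$. Since $Y=RR^\top\Omega$, Step 4 gives $LL^\top=R\,\Pi[R^\top\Omega]R^\top$ (cf. [8, Fact 3.5]). With $M=KK^\top+LL^\top$, we thus have
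$$
D:=BB^\top-M=R\big(I-\Pi[R^\top\Omega]\big)R^\top\succeq0 .
$$
Apply Lemma 4.5 to $R^\top$ with $\rho=3pr$ and $b=l$. For every $\mu>\Delta_{3pr}(R)^2/s$,
$$
\mathbb E_\Omega D\preceq\mu R(\mu I+R^\top R)^{-1}R^\top\preceq\mu I. \tag{4.8}
$$

It remains to compare eigenspaces, as in the analysis of Frequent Directions [12]. Let $U_\star$ be a fixed matrix of $r_k$ leading left singular vectors of $B$. The columns of $U$ are leading eigenvectors of $M$, so
$$
\operatorname{tr}(U^\top BB^\top U)\ge\operatorname{tr}(U^\top MU)\ge\operatorname{tr}(U_\star^\top MU_\star)=\operatorname{tr}(U_\star^\top BB^\top U_\star)-\operatorname{tr}(U_\star^\top DU_\star).
$$
This says that $X\le\operatorname{tr}(U_\star^\top DU_\star)$. Since $U_\star$ is not random, (4.8) gives $\mathbb E_\Omega X\le(r/s)\Delta_{3pr}(R)^2$. The theorem follows from (4.7) and Lemma 4.7. ∎

*Proof of Theorem 4.1.* Consider one trial. Let $X_k$ be the excess in Theorem 4.8 for mode $k$, and let $X=\sum_kX_k$. Then $X\ge0$ and $\mathbb EX\le\theta\Gamma$.

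For $T\subseteq\{1,\dots,d\}$, form $\mathcal A_T$ by multiplying $\mathcal A$ by $I-U_kU_k^\top$ in the modes $k\in T$ and by $U_kU_k^\top$ in the others. These tensors are mutually orthogonal, they sum to $\mathcal A$, and $\mathcal A_\emptyset=\widehat{\mathcal A}$. With $w_T=\|\mathcal A_T\|^2$, we have
$$
\|\mathcal A-\widehat{\mathcal A}\|^2=\sum_{T\ne\emptyset}w_T,\qquad
\tau+X=\sum_T|T|\,w_T,\qquad
\eta_{jk}(\mathcal A)\le\sum_{T\supseteq\{j,k\}}w_T .
$$
For nonempty $T$, the number of ordered pairs $(k,j)\in T\times T$ with $j\in J_k$ is at most
$$
|T|\min\{p,|T|-1\}\le(p+1)(|T|-1).
$$
The last inequality is checked separately for $|T|\le p+1$ and $|T|\ge p+1$. It follows that $\Gamma\le\sum_{T\ne\emptyset}(|T|-1)w_T$. Thus every outcome satisfies
$$
\|\mathcal A-\widehat{\mathcal A}\|^2\le\tau+X-\Gamma. \tag{4.9}
$$

Taking expectations gives the first part of (4.1) for one trial. The trial can violate (1.1) only if $X>\Gamma$. If $\Gamma>0$, Markov's inequality bounds the probability of this event by $\theta$. If $\Gamma=0$, then $X=0$ almost surely.

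By (2.2), the returned trial has the smallest error among $q$ independent trials. This proves both parts of (4.1). ∎

### 4.3. Proof of Theorem 4.2

Consider one trial, with $\mathcal B_k$ and $B_k$ as in Section 2.1. Put
$$
X_k=\|(I-U_kU_k^\top)B_k\|^2-\Delta_{r_k}(B_k)^2,\qquad X=\sum_kX_k\ge0 .
$$
The tensor $\mathcal B_k$ is obtained from $\mathcal A$ by mode products in modes $1,\dots,k-1$ that do not increase norms. Hence $\eta_{jk}(\mathcal B_k)\le\eta_{jk}(\mathcal A)$ for $j>k$. Applying Theorem 4.8 conditionally on $U_1,\dots,U_{k-1}$ and summing over $k$ gives $\mathbb EX\le\theta\Gamma$.

Let $P_j$ project onto the span of $r_j$ leading left singular vectors of $A_{(j)}$. For every $k<j$,
$$
\begin{aligned}
\Delta_{r_j}(B_j)^2&\le\|\mathcal B_j\times_j(I-P_j)\|^2\le\|\mathcal A\times_k(U_kU_k^\top)\times_j(I-P_j)\|^2\\
&=\Delta_{r_j}(A_{(j)})^2-\|\mathcal A\times_k(I-U_kU_k^\top)\times_j(I-P_j)\|^2\\
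&\le\Delta_{r_j}(A_{(j)})^2-\eta_{jk}(\mathcal A).
\end{aligned}
$$
Each $j$ lies in at most $p$ of the sets $J_k'$, and $B_1=A_{(1)}$. So, for every $j$,
$$
\Delta_{r_j}(B_j)^2\le\Delta_{r_j}(A_{(j)})^2-\frac1p\sum_{k:\,j\in J_k'}\eta_{jk}(\mathcal A).
$$
Summing over $j$ and using (2.2) gives (4.9). The argument following (4.9) now applies unchanged. ∎

## 5. Extremal examples

In this section, $n_k=n$ and $r_k=r$ for all $k$, with $2\le r<n$. Put $\rho=\min\{n,r^{d-1}\}$, so that $\rho>r$.

### 5.1. The constant one

Let $\mathcal A$ vanish unless $i_2,\dots,i_d\le r$. Apart from zero columns, $A_{(1)}$ is then an arbitrary matrix $C\in\mathbb R^{n\times r^{d-1}}$. All other unfoldings have rank at most $r$, so $\tau=\Delta_r(C)^2$.

By the Eckart–Young theorem, every approximation with ranks at most $r$ has squared error at least $\tau$. Equality forces $\widehat A_{(1)}$ to be a best rank-$r$ approximation of $A_{(1)}$. Thus no algorithm can replace $\tau$ in (1.1) by $c\tau$ with $c<1$. The example also explains Step 5 of Algorithm 1: attaining (1.1) includes truncating an arbitrary $n\times r^{d-1}$ matrix optimally.

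### 5.2. Comparison with scalar shifts

Take $C$ rectangular diagonal, with diagonal entries $\sigma_1>\dots>\sigma_\rho>0$. Write $A=A_{(1)}$. For a standard Gaussian matrix $\Omega$ with $b$ columns, put
$$
\Phi=[A\Omega,\ (AA^\top)A\Omega,\ \dots,\ (AA^\top)^tA\Omega].
$$
The range of $\Phi$ contains the first factor produced by $t$ power steps with any scalar shifts, including those of [2, Algorithms 2 and 3]. It also contains the factor produced by block Krylov iteration of depth $t$.

**Theorem 5.1.** *If $(t+1)b<\rho$, then, with probability one, every Tucker approximation with ranks at most $r$ and $\operatorname{range}(U_1)\subseteq\operatorname{range}(\Phi)$ has squared error greater than $\tau$.*

*Proof.* Choose $b$ disjoint subsets of $\{2,\dots,\rho\}$, each of size $t+1$. Let $\Phi_0$ be the square submatrix of $\Phi$ formed by these rows. For some $\Omega$, the columns of $A\Omega$ are the indicator vectors of the subsets. Then $\Phi_0$ is, up to permutations, block diagonal with nonsingular Vandermonde blocks.

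Hence $\det\Phi_0$ is a nonzero polynomial in $\Omega$, and $\Phi_0$ is almost surely invertible. In that case $e_1\notin\operatorname{range}(\Phi)$, because $\Phi x=e_1$ would imply $\Phi_0x=0$. The best rank-$r$ approximation of $A$ is unique, and its range contains $e_1$. The claim follows from Section 5.1. ∎

### 5.3. The number of products

**Theorem 5.2.** *Suppose that a randomized algorithm outputs $\widehat{\mathcal A}$ after fewer than $r$ adaptively chosen products of unfoldings or their transposes with vectors. Then there is a tensor on which it violates (1.1) with probability one.*

*Proof.* Let the entries of $\mathcal A$ in $\{1,\dots,r\}^d$ be independent standard Gaussians, and let all other entries be zero. Then $\tau=0$.

Fix the random seed of the algorithm. Each product reveals at most $r^{d-1}$ linear functionals of the $r^d$ Gaussian entries. Conditioning successively on the answers leaves a nondegenerate Gaussian distribution on an affine space of positive dimension. The output is determined by the answers, so it equals $\mathcal A$ with probability zero. Fubini's theorem gives a fixed tensor on which almost every seed fails. ∎

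## 6. Conclusions

One power step with a matrix shift gives randomized T-HOSVD and ST-HOSVD the error bound of their deterministic versions, without a gap assumption or a dimension factor. For equal dimensions, equal ranks and a fixed success probability, Theorems 4.2 and 5.2 show that this bound takes $\Theta(r)$ matrix-vector products.

The theorems match the bound (1.1). They do not assert that the error is below the actual error of deterministic HOSVD on each tensor. The sketch widths are constant multiples of $r$ and have not been optimized. We have not run numerical experiments or analyzed rounding errors.
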